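# Optimal allocation and analysis in platform trials whose arms can stop early

Claude

*Autonomous unpublished manuscript*

## Abstract

In period-adjusted analyses of platform trials, non-concurrent controls are linked to a new arm through the other arms. Optimal allocations for such analyses have been derived with fixed exit times, although exits usually depend on the data. We study data-dependent exits for normal outcomes with known variance, additive period effects and one efficacy analysis per arm.

First, consider a platform of ineffective two-stage arms with an ordinary futility bound. If the numbers of periods and open arms grow and the control share tends to zero, the type 1 error of the standard regression test for an arm run to completion tends to one. This includes equal and square root of $k$ allocation.

Second, for any number of arms and any finite set of possible adaptations, we determine exactly which variances are attainable by estimators that are unbiased under every adaptation rule, and give the corresponding result for tests. Minimising the maximum variance over allocations and all such estimators is a convex programme. For fixed entry times and scheduled reviews, the solution gives every other arm a new parameter after each of its reviews and optimises the allocation for that model.

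Third, if withdrawals leave the other sample sizes unchanged and their rule is unspecified, no test can guarantee more power than this model provides. This remains true when withdrawal probabilities are limited by an explicit bound, which is small when the control arm is large.

## 1 Introduction

A treatment that joins a running platform trial can be compared with the controls recruited alongside it and with those recruited earlier. To use the earlier, non-concurrent controls under time trends, one usually fits a regression model with an effect for each arm and each period [1, 2]. Arms that recruit in several periods then help to estimate the differences between periods.

Bofill Roig, Glimm, Mielke and Posch [3] derived the allocations that minimise the largest variance of the effect estimators for two experimental arms. They found that non-concurrent controls lower both this variance and the optimal control share, and left larger platforms open. Their entry and exit times do not depend on outcomes. Yet a main purpose of a platform is to drop arms that perform poorly, so the arms that link the periods are selected by their own data.

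Krotka, Posch and Bofill Roig [4] showed that this selection biases the regression estimator in a two-arm trial with one interim analysis. For a prespecified stopping rule they proposed a plug-in correction, which reduces the bias and the type 1 error inflation in simulations. This is the closest earlier work. It leaves open how the error behaves in a long-running platform, what an exactly valid analysis can gain, and how patients should then be allocated.

Several tools for adaptive trials are relevant. Weights fixed before the corresponding data are seen give exact tests [5, 6] and are also used in bandit experiments [7]. Preserving the conditional error permits unplanned changes [8] and is in a sense necessary [9]. Chen and Andrews [10] showed that, for inference conditional on an unrestricted adaptive design, it is optimal to use the last batch only. Our requirement is unconditional, so earlier data can contribute.

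Here we optimise the allocation and the analysis together. We work in the normal model of [3], with any number of arms and an unspecified adaptation rule. Section 2 defines the designs and the criterion. Section 3 shows that selection bias accumulates over periods and can drive the type 1 error to one. Section 4 characterises the attainable precision and derives the optimal designs. Section 5 gives a power bound that also covers conservative tests, and contrasts it with a binding futility rule. Examples and a discussion follow. The longer proofs are in the Supplementary material.

## 2 Trial designs and optimality criterion

There are experimental arms $j=1,\dots,K$ and a control $j=0$. A *cell* $e$ is a group of $n_e$ patients of one arm $j(e)$, recruited in one period $s(e)$. With the outcome variance scaled to one, its mean is

$$\bar y_e=\tau_{s(e)}+\theta_{j(e)}+\varepsilon_e,\qquad \varepsilon_e\sim N(0,1/n_e),\qquad \theta_0=0. \tag{1}$$

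The parameter $\beta=(\theta,\tau)$ is unrestricted, and sample sizes are treated as real numbers. We test $H_i:\theta_i\le0$ at level $\alpha\in(0,1)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $z=\Phi^{-1}(1-\alpha)$.

A *plan* is a finite rooted tree. Each node carries the cells whose outcomes are unblinded at that step. Their errors are independent of each other and of the past. After a node has been observed, one of its children is selected. A *rule* makes these selections as a measurable, possibly randomised, function of the outcomes seen so far. A selection may drop arms, add arms or change the allocation. A fixed design is a tree with a single path.

For each arm $i$, some nodes are marked as its efficacy analysis, at most one on any path. A path from the root to a marked node is a *scenario*, and $\mathcal C_i$ is the set of these scenarios. We write $e\in c$ if cell $e$ lies on scenario $c$. Subscripts $\beta,c$ refer to the trial that follows $c$ whatever the data. An analysis may use the scenario, its cell means and independent auxiliary randomisation.

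* An estimator of $\theta_i$ is *valid* if it is unbiased for all $\beta$ under every rule that always reaches the analysis of arm $i$.
* A test is *valid* if it rejects only at marked nodes and has rejection probability at most $\alpha$ for all $\beta$ in $H_i$ and all rules.

As in [3], we protect the arm with the least precise estimate. The objective function is

$$\max_i\ \max_{c\in\mathcal C_i}\ \sup_\beta\ \mathrm{Var}_{\beta,c}(\hat\theta_i). \tag{2}$$

We minimise it over the sample sizes and over all valid estimators, linear or not.

## 3 The regression test under futility stopping

Consider the following *cohort platform*. In each of $T$ periods, $b$ new arms enter. Each open arm receives $n$ patients per period and the control receives $an$, where $a\ge1$. An arm continues into a second and last period if its first-period $z$-statistic against the concurrent control exceeds a fixed bound $f$. Put

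$$q=1-\Phi(f),\qquad \lambda=\phi(f)/q.$$

If no treatment is effective, on average $k=b(1+q)$ arms are open.

Let arm $i$ enter in period $T-1$ and be run to completion, as is usual when the level is calculated with a non-binding futility bound. Fit (1) by least squares to all data up to period $T$. Let $Z$ be the estimate of $\theta_i$ divided by its usual standard error, calculated from the realised sample sizes.

**Theorem 1.** *In the cohort platform, let all $\theta_j=0$, let the period effects be arbitrary, and let $b,T\to\infty$.*

*(i) If $a/b\to0$, then $Z\to\infty$ in probability. Hence the type 1 error tends to one.*

*(ii) If $a/b\to\rho\in(0,\infty)$, then $Z$ converges in distribution to $N(B,1)$, where*

$$B=\frac{\lambda\,\xi(1+\xi)}{\sqrt2\,(1-\xi)}>0,\qquad \frac{(1-\xi)^2}{\xi}=\frac{2\rho}{q},\qquad 0<\xi<1. \tag{3}$$

The proof is in Section A. The arms that survive their interim analysis regress to the mean, and the model reads their common decline as a time trend. These apparent declines add up over successive periods, and only the control arm corrects them.

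Part (i) covers equal allocation ($a=1$), Dunnett's rule $a=\sqrt k$ [11], and everything between them. If arm $i$ also obeys its futility bound, its type 1 error tends to $q$, because the two trials coincide whenever it continues. Such an arm is almost always declared effective once it passes its interim analysis. Part (ii) shows that no fixed control share removes the inflation.

## 4 Optimal designs

Assign one weight $w_e$ to each cell of the plan, so that scenarios sharing a cell share its weight. Call $w$ *balanced for arm $i$* if, on every $c\in\mathcal C_i$, the weights sum to zero within each period and within each arm $j\notin\{0,i\}$. Define

$$m_c(w)=\sum_{e\in c:\,j(e)=i}w_e,\qquad v_c(w)=\sum_{e\in c}\frac{w_e^2}{n_e}.$$

An empty cell must have weight zero and contributes nothing.

**Theorem 2.** *Fix a plan, an arm $i$ and positive numbers $V_c,I_c$ for $c\in\mathcal C_i$.*

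*(a) Fix any $\beta$. A valid estimator with $\mathrm{Var}_{\beta,c}\le V_c$ for all $c$ exists if and only if there are balanced weights with $m_c(w)=1$ and $v_c(w)\le V_c$ for all $c$.*

*(b) A valid test with power at least $\Phi(\theta_i\sqrt{I_c}-z)$, for every scenario $c$ and every $\beta$ with $\theta_i>0$, exists if and only if there are balanced weights with $m_c(w)\ge\sqrt{I_c}$ and $v_c(w)\le1$ for all $c$.*

*Proof. Sufficiency.* First consider a rule that always reaches the analysis. Let $C$ be the realised scenario. By balance,

$$\sum_{e\in C}w_e\bar y_e=m_C\,\theta_i+M,\qquad M=\sum_{e\in C}w_e\varepsilon_e.$$

Each node is selected before its errors are seen. Conditioning node by node therefore gives

$$EM=0,\qquad EM^2=Ev_C,\qquad E\exp(\mathrm iuM+u^2v_C/2)=1\quad(u\in\mathbb R).$$

The first two identities prove sufficiency in (a), for all $\beta$ at once.

For (b), let $U$ be an independent standard normal variable. By the third identity, $M+\sqrt{1-v_C}\,U$ is standard normal. The test that rejects when

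$$\sum_{e\in C}w_e\bar y_e+\sqrt{1-v_C}\,U>z \tag{4}$$

thus has the required level and power. If a rule can miss the analysis, change it at the first selection that would make the analysis unreachable, and continue along some scenario instead. This can only enlarge the rejection event, so the level holds for every rule.

*Necessity.* In (a) use the given $\beta$, and in (b) take $\beta=0$. Let $F_c$ be the estimator or the rejection indicator in scenario $c$, averaged over the auxiliary randomisation.

The expectation $E_{\beta,c}F_c$ has the same value $\mu$ for every $c$. In (a), $\mu=\theta_i$. In (b), validity, the power bound and continuity show that the rejection probability equals $\alpha$ on the whole hyperplane $\theta_i=0$.

Take two scenarios $c,c'$. Let $A,A'$ be the conditional expectations of $F_c,F_{c'}$ given the data up to their last common node. Consider the rule that proceeds to this node and then follows $c$ if $A\ge A'$ and $c'$ otherwise. Validity gives

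$$E\max(A,A')\le\mu=EA=EA'.$$

Hence $A=A'$ almost surely. It follows that

$$w_e=n_e\,E_{\beta,c}(F_c\,\varepsilon_e)$$

does not depend on which scenario $c$ containing $e$ is used. Give weight zero to cells outside all scenarios.

Write the mean in (1) as $x_e^\top\beta$. Since $F_c$ is square integrable, we may differentiate under the integral:

$$\nabla_\beta E_{\beta,c}F_c=\sum_{e\in c}w_ex_e.$$

The components on the right are the sums of the weights within periods and within experimental arms. All components on the left vanish except that for $\theta_i$. Thus $w$ is balanced, with $m_c=1$ in (a) and $m_c\ge\phi(z)\sqrt{I_c}$ in (b).

The variable $G=v_c^{-1/2}\sum_{e\in c}w_e\varepsilon_e$ is standard normal, and $E(F_cG)=\sqrt{v_c}$. In (a), the Cauchy–Schwarz inequality gives $v_c\le\mathrm{Var}(F_c)\le V_c$. In (b), we have $(1\{G>z\}-F_c)(G-z)\ge0$ and $EF_c=\alpha$. Therefore

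$$\sqrt{v_c}\le E(G\,1\{G>z\})=\phi(z),$$

and the weights $w/\phi(z)$ have the required properties. ∎

**Corollary 1.** *Let the sample sizes of a plan range over a compact convex set $\mathcal N$. The minimum of (2) over $\mathcal N$ and all valid estimators is the value of the convex programme*

$$\min V\quad\text{subject to}\quad n\in\mathcal N,\quad w^i\text{ balanced for arm }i,\quad m_c(w^i)=1,\quad v_c(w^i)\le V, \tag{5}$$

*where the constraints apply to all $i$ and all $c\in\mathcal C_i$.*

This follows from Theorem 2(a) and the joint convexity of $w^2/n$. If $\mathcal N$ is given by linear constraints, such as fixed period sizes, (5) is a second-order cone programme, as for fixed designs [12]. With weights $w^i/\sqrt V$, the test (4) has power exactly $\Phi(\theta_i/\sqrt V-z)$ under every rule that completes arm $i$.

We now work out three cases.

### 4.1 Case 1: Arms leave at scheduled reviews

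Fix the period sizes and the entry and planned completion times of the $K$ arms. Each arm has *reviews* at the ends of specified periods. At a review, all outcomes so far are available and the arm may be withdrawn, after which it receives no more patients. Following a withdrawal, the allocation may be changed in any way. An arm that is not withdrawn is analysed on completion.

Let $n=(n_{j,s})$ be the planned allocation, which applies as long as no arm is withdrawn. The reviews divide the planned cells of each arm into *segments*. The *segmented model for arm $i$* is (1), for the planned cells up to its analysis, with a separate effect for each segment of each arm $j\notin\{0,i\}$.

The information for $\theta_i$ in this model is the residual sum of squares from regressing the indicator of arm $i$ on the other columns of the design matrix. It equals $I_i(n)=\min_tQ_i(t)$, where

$$Q_i(t)=\sum_s\left\{n_{0,s}t_s^2+n_{i,s}(1-t_s)^2\right\}+\sum_{j\notin\{0,i\}}\sum_l\ \sum_{s\in(j,l)}n_{j,s}(t_s-\bar t_{j,l})^2. \tag{6}$$

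Here $(j,l)$ is the $l$-th non-empty segment of arm $j$, and $\bar t_{j,l}$ is the mean of $t_s$ over it with weights $n_{j,s}$.

**Corollary 2.** *In Case 1, the minimum of (2) over all planned allocations, all reallocations after withdrawals and all valid estimators is*

$$\min_n\max_i\frac1{I_i(n)}.$$

*It is attained by planning a minimiser $n$, giving the places of withdrawn arms to the control, and using least squares in the segmented models. The refilled places keep their segment parameters.*

*Proof.* By Theorem 2(a), it suffices to consider balanced weights. Let $c_0\in\mathcal C_i$ be the scenario without withdrawals. For each review of an arm $j\ne i$ before the analysis, another scenario agrees with $c_0$ up to that review and has no later cells of arm $j$. So the weights of arm $j$ on $c_0$ sum to zero up to each review, and hence on each segment. They therefore define an unbiased estimator in the segmented model. The Gauss–Markov theorem gives $v_{c_0}\ge1/I_i(n)$.

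Conversely, the least squares weights of the segmented model sum to zero on each segment, so they are balanced whichever treatment fills that segment. With refilling, every scenario has the planned cell sizes, and $v_c=1/I_i(n)$. ∎

The resulting $z$-test is exact and needs no randomisation. The same is true if vacant places go to new arms. Each $I_i$ is concave in $n$, being a minimum of linear functions. Thus the design problem over all patterns of withdrawal reduces to a single convex problem in the planned allocation.

### 4.2 Case 2: Arms can leave after any period

If every period ends with a review of every open arm, the last sum in (6) vanishes and

$$I_i(n)=\sum_s\frac{n_{i,s}n_{0,s}}{n_{i,s}+n_{0,s}}. \tag{7}$$

This is the information of the stratified estimator with concurrent controls. That estimator is then optimal for (2) among all valid estimators, even though the model for the time trend is correct.

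More generally, suppose all $n_{0,s}>0$. The first sum in (6) has minimum (7), attained only at $t_s=n_{i,s}/(n_{i,s}+n_{0,s})$. So $I_i(n)$ exceeds (7) exactly when this ratio varies between the non-empty cells of some segment. In particular, an older arm improves the comparison if it is committed to recruit on both sides of the entry of arm $i$, with no review in between.

In the two-arm trial of [3], suppose arm 1 can be withdrawn when arm 2 enters. For given period sizes, the concurrent-control designs of [3, Section 3] are then optimal for (2), and the further gain in [3, Section 4] cannot be attained.

### 4.3 Case 3: Stopped arms receive a run-out

The gain returns if a stopped arm still receives some patients, which we call a *run-out*. Consider two periods, with arm 2 entering at the review of arm 1. Fix positive sample sizes for the scenario in which arm 1 continues, with $N_2$ patients in period 2. In that scenario the regression estimator is [3]

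$$\tilde\theta_2=\bar y_{2,2}-(1-\varrho)\bar y_{0,2}-\varrho\,\bar y_{1,2}+\varrho(\bar y_{1,1}-\bar y_{0,1}),\qquad 
\varrho=\frac{n_{0,2}^{-1}}{n_{0,1}^{-1}+n_{0,2}^{-1}+n_{1,1}^{-1}+n_{1,2}^{-1}}. \tag{8}$$

If arm 1 is stopped, let it receive $x$ of the $N_2$ patients, and allocate the rest freely.

**Corollary 3.** *A valid estimator of $\theta_2$ can have at most the fixed-design variance of (8) in both scenarios if and only if $0<x<N_2$ and*

$$\frac{\varrho^2}{x}+\frac{(2-\varrho)^2}{N_2-x}\le\frac1{n_{2,2}}+\frac{(1-\varrho)^2}{n_{0,2}}+\frac{\varrho^2}{n_{1,2}}. \tag{9}$$

*This is achieved by keeping the weights in (8) and dividing the remaining patients between arm 2 and control in the ratio $1:(1-\varrho)$.*

*Proof.* Apply Theorem 2(a). Uniqueness in the Gauss–Markov theorem forces the weights (8) when arm 1 continues. Period 1 is shared, so balance forces the same weights when it stops. The minimum of $1/u+(1-\varrho)^2/u'$ subject to $u+u'=N_2-x$ is $(2-\varrho)^2/(N_2-x)$, attained at the stated ratio. Comparing the period 2 contributions to the two variances gives (9). ∎

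The value $x=n_{1,2}$ always satisfies (9). The smallest solution is a root of a quadratic and can be much smaller (Section 6).

## 5 A power bound for all tests

The tests in Theorem 2(b) use their full level in every scenario. One might hope to do better with a slightly conservative test, particularly if withdrawals are rare. We now bound the power that any test can guarantee at a single effect $\delta>0$.

Take a planned allocation in Case 1 with $I_i=I_i(n)>0$. Assume that a withdrawal leaves all other planned cells unchanged. The remaining places of the withdrawn arm are either cancelled, or filled by a successor arm with its own unknown effect and the same remaining reviews.

Let $t$ minimise (6). Let arm $j$ have $L_j$ segments up to the analysis of arm $i$, of which the first $l$ contain $M_{j,l}$ patients. Define

$$\gamma_j=\frac{\delta}{\sqrt{2\pi}}\sum_{l<L_j}\left|\bar t_{j,l+1}-\bar t_{j,l}\right|\sqrt{M_{j,l}}. \tag{10}$$

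Call a pair of a parameter and a rule *moderate* if arm $i$ is never withdrawn and each other arm $j$ is withdrawn with probability at most $\gamma_j$. The same bound is imposed on each successor of $j$, given that it enters.

**Theorem 3.** *In this setting, suppose a test has rejection probability at most $\alpha$ for all moderate pairs with $\theta_i=0$. Then the infimum of its power over the moderate pairs with $\theta_i=\delta$ is at most*

$$\Phi\left(\delta\sqrt{I_i}-z\right).$$

*This remains true if the effects of all other arms are restricted to be non-negative.*

The proof is in Section B. It constructs withdrawals that hide a time trend from every comparison between segments. The bound is attained by the segmented $z$-test when places are refilled. If $I_i$ equals (7), the concurrent $z$-test attains it with or without refilling.

In the cohort platform, we can take $t_s=1/(1+a)$ in the two periods of arm $i$ and $t_s=0$ before. Then $I_i=2na/(1+a)$ is the concurrent information. Only cohort $T-2$ has $\gamma_j>0$. If the concurrent test has power $\Phi(z')$ at $\delta$, then for these arms

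$$\gamma_j=\frac{z+z'}{\sqrt{4\pi a(1+a)}}. \tag{11}$$

With $a=\sqrt k$, withdrawal probabilities of order $k^{-1/2}$ therefore suffice to remove any guaranteed gain from non-concurrent controls.

Within this family of designs, some test guarantees level $\alpha$ and power $\Phi(z')>\alpha$ over the moderate pairs exactly when $2na/(1+a)\ge(z+z')^2/\delta^2$. With $k$ open arms on average, the number of patients per period is $n(k+a)$. Under this constraint it is minimised at $a=\sqrt k$.

Theorem 3 depends on the rule being unspecified. With a binding rule, the gain can be recovered in the limit.

**Proposition 1.** *In the cohort platform, fix $a,n,f$ and $T\ge3$, and suppose that all arms other than $i$ follow the futility rule exactly. For large $b$ there are tests with level at most $\alpha$ under this rule, for all $\beta$ in $H_i$, whose power at $\theta_i=\delta$ is at least*

$$\Phi\left(\delta\sqrt{I^\circ}-z\right)-o(1),\qquad \frac1{I^\circ}=\frac1{2n}+\frac1{anT},$$

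*as $b\to\infty$. This holds uniformly over all period effects and all non-negative effects of the other arms.*

The proof is in Section C. For equal allocation and large $T$, $I^\circ$ is almost twice the information that Theorem 3 allows.

## 6 Examples

Table 1 evaluates Theorem 1(ii) for $f=0$, so that an arm stops if its interim mean is below that of the control. The limiting control share is $\rho/(\rho+1+q)$.

**Table 1.** Limiting type 1 error of the regression test in the cohort platform, at nominal level 0.025.

| Control share | 1/2 | 1/3 | 1/4 | 1/5 | 1/10 | 1/20 |
|---|---|---|---|---|---|---|
| Shift $B$ | 0.09 | 0.18 | 0.26 | 0.34 | 0.67 | 1.20 |
| Type 1 error | 0.031 | 0.038 | 0.045 | 0.053 | 0.099 | 0.223 |

At the same level and 80% power, the withdrawal probability (11) is 0.56 for $a=1$, 0.23 for $a=3$ and 0.14 for $a=5$.

Next consider the two-period trial of [3], with $N=1000$ patients, of whom 300 are allocated equally in period 1. Table 2 compares three optimal designs. The allocations without stopping are those of [3], rounded.

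**Table 2.** Period 2 sample sizes (arm 1, arm 2, control) and $N$ times the maximum variance.

| Option for arm 1 at the entry of arm 2 | If it continues | If it stops | $N\times$ variance |
|---|---|---|---|
| Cannot stop | 116, 302, 282 | – | 6.36 |
| Can stop at once (Case 2) | 99, 292, 309 | 0, 292, 408 | 6.66 |
| Can stop with run-out (Case 3) | 116, 302, 282 | 19, 366, 315 | 6.36 |

A run-out of 19 patients, in place of the planned 116, retains the whole gain from non-concurrent controls under every stopping rule. By Corollary 3, no valid estimator retains it with fewer.

## 7 Discussion

When exits depend on the data and the rule is unspecified, another arm can link two periods only through recruitment that is already committed. The times of the reviews therefore belong to the allocation problem, along with the entry times and period sizes. A review at the entry of a new arm cuts the link through the reviewed arm. A later review or a run-out preserves it. A run-out will not be acceptable when an arm is stopped for safety.

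All results assume known variance and a time trend common to all arms. They concern pairwise error rates and do not cover early efficacy stopping of the arm under test. Theorem 1 is a limit result and does not give the error of a particular small platform. Corollary 2 assumes fixed entry times. Data-dependent entries are covered by Theorem 2 and programme (5), although the tree may then be large.

Theorem 3 concerns guaranteed power and does not exclude gains under a particular rule, as Proposition 1 shows. The optimal design for a given binding rule and a finite number of arms remains open.

## References

1. Lee KM, Wason J. Including non-concurrent control patients in the analysis of platform trials: is it worth it? *BMC Med Res Methodol* 2020; 20:165.
2. Bofill Roig M, Krotka P, Burman CF, et al. On model-based time trend adjustments in platform trials with non-concurrent controls. *BMC Med Res Methodol* 2022; 22:228.
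3. Bofill Roig M, Glimm E, Mielke T, Posch M. Optimal allocation strategies in platform trials. arXiv:2304.03035, 2023.
4. Krotka P, Posch M, Bofill Roig M. On the inclusion of non-concurrent controls in platform trials with an interim analysis. arXiv:2509.08795, 2025.
5. Fisher LD. Self-designing clinical trials. *Stat Med* 1998; 17:1551–1562.
6. Lehmacher W, Wassmer G. Adaptive sample size calculations in group sequential trials. *Biometrics* 1999; 55:1286–1290.
7. Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S. Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 2021; 118(15).
8. Müller HH, Schäfer H. Adaptive group sequential designs for clinical trials. *Biometrics* 2001; 57:886–891.
9. Jennison C, Turnbull BW. Mid-course sample size modification in clinical trials based on the observed treatment effect. *Stat Med* 2003; 22:971–993.
10. Chen J, Andrews I. Optimal conditional inference in adaptive experiments. arXiv:2309.12162, 2023.
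11. Dunnett CW. A multiple comparison procedure for comparing several treatments with a control. *J Am Stat Assoc* 1955; 50:1096–1121.
12. Sagnol G. Computing optimal designs of multiresponse experiments reduces to second-order cone programming. *J Stat Plan Inference* 2011; 141:1684–1708.
13. Hájek J, Rényi A. Generalization of an inequality of Kolmogorov. *Acta Math Acad Sci Hungar* 1955; 6:281–283.
14. Huber PJ. A robust version of the probability ratio test. *Ann Math Stat* 1965; 36:1753–1758.
15. Ma T, Verchand KA, Berrett TB, Wang T, Samworth RJ. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
16. Lee JD, Sun DL, Sun Y, Taylor JE. Exact post-selection inference, with application to the lasso. *Ann Stat* 2016; 44:907–927.
17. Berger RL, Boos DD. P values maximized over a confidence set for the nuisance parameter. *J Am Stat Assoc* 1994; 89:1012–1016.

## Supplementary material

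### A Proof of Theorem 1

**The estimator.** Adding period effects changes neither the stopping decisions nor $Z$. After rescaling, we may take $\tau=0$ and $n=1$.

Let $X_s\sim N(0,1/a)$ be the control mean in period $s$. For $s<T$, let $B_s$ be the number of arms of cohort $s$ observed in two periods. Let $D_s$ be their average change from the first to the second period, with $D_s=0$ if $B_s=0$.

Arms observed once are fitted exactly. Eliminating the remaining arm effects shows that $\hat\tau$ minimises

$$a\sum_{s\le T}(X_s-\tau_s)^2+\sum_{s<T}\frac{B_s}{2}(D_s-\tau_{s+1}+\tau_s)^2.$$

Define the symmetric matrix $H$ by

$$x^\top Hx=a\sum_sx_s^2+\sum_{s<T}\frac{B_s}2(x_{s+1}-x_s)^2,$$

and put

$$\ell=(0,\dots,0,\tfrac12,\tfrac12)^\top,\qquad p=aH^{-1}\ell,\qquad W_s=X_s+D_s+\dots+D_{T-1}.$$

The matrix $H$ is strictly diagonally dominant with non-positive off-diagonal entries, so $H^{-1}$ is entrywise non-negative. Since $H\mathbf 1=a\mathbf 1$, $p$ is a probability vector.

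The substitution $\zeta_s=\tau_s+D_s+\dots+D_{T-1}$ gives $\hat\zeta=aH^{-1}W$. Let $Y\sim N(0,1/2)$ be the overall mean of arm $i$. Then

$$Z=\frac{Y-u}{\sqrt{1/2+\ell^\top H^{-1}\ell}},\qquad u=\ell^\top\hat\tau=\sum_sp_sW_s-\frac{D_{T-1}}2, \tag{A.1}$$

where $0\le\ell^\top H^{-1}\ell\le1/(2a)$.

**Moments.** Below, $C$ and $\mu$ are positive constants depending only on $f$, and $C$ may change between lines. Put $h_s=X_s+f\sqrt{1+1/a}$.

Given $X_s$, the first-period mean of a selected arm is standard normal truncated to $(h_s,\infty)$. Its variance is at most one. Its mean is $\Lambda(h_s)$, where $\Lambda(h)=\phi(h)/(1-\Phi(h))\le1+|h|$. Hence $ED_s^2\le C$ and $ED_{T-1}\le0$. For $s\le T-2$,

$$ED_s=-E\left[\Lambda(h_s)P(B_s\ge1\mid X_s)\right]\le-E\phi(h_s)\le-\mu.$$

The $D_s$ are independent, since different cohorts and their thresholds use different cells.

**Part (i).** Given $X_s$, $B_s$ is at least a binomial variable with parameters $b-1$ and $1-\Phi(h_s)$. The $h_s$ are tight, so $B_{T-r}/a\to\infty$ in probability for each fixed $r\ge1$.

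From $p^\top Hp=ap^\top\ell\le a$ we obtain $B_s(p_{s+1}-p_s)^2\le2a$. For fixed $L$, the last $L$ entries of $p$ therefore differ by $o_P(1)$, and each is at most $1/L+o_P(1)$. As $L$ is arbitrary, $p_{T-r}\to0$ in probability for each fixed $r\ge0$.

The Hájek–Rényi inequality [13] states that partial sums $S_r$ of independent centred variables with variances at most $C$ satisfy

$$P\left(\max_{r\ge L}|S_r|/r\ge x\right)\le\frac{2C}{Lx^2}.$$

Apply it to the centred $D_{T-1},D_{T-2},\dots$ with $x=\mu/8$. Bound the events $|X_{T-r}|\ge\mu r/8$ by Chebyshev's inequality and a union bound. Since $EW_{T-r}\le-\mu(r-1)$, we obtain for $L\ge4$

$$P\left(W_{T-r}\le-\mu r/2\ \text{ for all }L\le r<T\right)\ge1-C/L.$$

On this event, (A.1) gives $u\le-\mu L/2+|D_{T-1}|/2+o_P(1)$. Since $L$ is arbitrary and $D_{T-1}$ is tight, $u\to-\infty$ in probability. Thus $Z\to\infty$.

**Part (ii).** Now $a\to\infty$. In probability, $X_T\to0$ and, for each fixed $r\ge1$,

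$$X_{T-r}\to0,\qquad B_{T-r}/b\to q,\qquad D_{T-r}\to-\lambda.$$

Let $P_s=p_1+\dots+p_s$. For $s\le T-2$, summing the first $s$ rows of $Hp=a\ell$ gives

$$aP_s=\frac{B_s}2(p_{s+1}-p_s)\le\frac b2(P_{s+1}-P_s).$$

Consequently

$$p_{T-r}\le\left(\frac b{b+2a}\right)^{r-1}\qquad(r\ge1). \tag{A.2}$$

From any subsequence, pass to a further one along which the above limits hold almost surely. By (A.2), every limit point $(\pi_r)_{r\ge0}$ of $(p_{T-r})_{r\ge0}$ is a probability vector. With $\kappa=2\rho/q$, the rows of $Hp=a\ell$ give

$$\kappa(\pi_0-\tfrac12)=\pi_1-\pi_0,\qquad \kappa\pi_r=\pi_{r-1}-2\pi_r+\pi_{r+1}\quad(r\ge2).$$

Boundedness forces $\pi_r=\pi_1\xi^{r-1}$ for $r\ge1$. The first equation and $\sum_r\pi_r=1$ then give $\pi_0=(1-\xi^2)/2$. The limit is therefore unique, and

$$\sum_rr\pi_r-\frac12=\frac{1-\pi_0}{1-\xi}-\frac12=\frac{\xi(1+\xi)}{2(1-\xi)}.$$

By (A.2) and $E|W_{T-r}|\le C(1+r)$, we may pass to the limit in the sum in (A.1). Thus $u\to-\lambda\xi(1+\xi)/\{2(1-\xi)\}$ in probability, which proves (3). ∎

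### B Proof of Theorem 3

The proof makes two hypotheses indistinguishable by retaining the common part of two densities. This idea is familiar from robust testing and missing data [14, 15]. Here it must be applied sequentially, and the data of withdrawn arms remain visible.

**Lemma.** *Let $x_1,\dots,x_L$ be independent normal variables with variances $1/\nu_l$. Let their means be $0$ under $P_1$ and $\eta_l$ under $P_0$. Put $M_l=\nu_1+\dots+\nu_l$. Under each measure there is a randomised stopping time $S\in\{1,\dots,L\}$ such that*

$$(S,\ x_2-x_1,\ \dots,\ x_S-x_1)$$

*has the same law in both cases, and*

$$P(S<L)\le\sum_{l<L}|\eta_{l+1}-\eta_l|\sqrt{M_l/(2\pi)}.$$

*Proof.* Let $\phi_l$ be the $N(0,1/\nu_l)$ density and $d_l=\eta_{l+1}-\eta_l$. Start with $f_1=\phi_1$. For $l<L$ and $x\in\mathbb R^l$, define

$$g_l(x)=\min\{f_l(x),f_l(x+d_l\mathbf 1)\},\qquad f_{l+1}(x,y)=g_l(x)\phi_{l+1}(y).$$

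Put $g_L=0$. After step $l$, continue with probability

$$\frac{g_l(x)}{f_l(x)}\ \text{ under }P_1,\qquad \frac{g_l(x-\eta_{l+1}\mathbf 1)}{f_l(x-\eta_l\mathbf 1)}\ \text{ under }P_0.$$

Both ratios lie in $[0,1]$. By induction, the density of $(x_1,\dots,x_l)$ on $\{S\ge l\}$ is $f_l(x)$ under $P_1$ and $f_l(x-\eta_l\mathbf 1)$ under $P_0$. On $\{S=l\}$ the densities are therefore

$$f_l(x)-g_l(x)\qquad\text{and}\qquad f_l(x-\eta_l\mathbf 1)-g_l(x-\eta_{l+1}\mathbf 1).$$

These have equal integrals along every line parallel to $\mathbf 1$. This proves the equality of laws.

By induction, $f_l$ is log-concave and bounded by $\psi_l(x)=\prod_{r\le l}\phi_r(x_r)$. On a line $u\mapsto x+u\mathbf 1$, its superlevel sets are intervals. Intersecting an interval with its translate by $d_l$ removes length at most $|d_l|$. Hence

$$\int(f_l-g_l)(x+u\mathbf 1)\,du\le|d_l|\sup_u\psi_l(x+u\mathbf 1)=|d_l|\sqrt{\frac{M_l}{2\pi}}\int\psi_l(x+u\mathbf 1)\,du.$$

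The equality holds because $\psi_l(x+u\mathbf 1)$ is proportional to a normal density in $u$ with variance $1/M_l$. Integrating over the lines gives $P(S=l)\le|d_l|\sqrt{M_l/(2\pi)}$. ∎

To prove the theorem, compare the alternative $\theta_i=\delta$, $\tau=0$ with the null hypothesis $\theta_i=0$, $\tau=\delta t$. In both cases, draw the effects of all other arms and all their possible successors independently and uniformly from $[0,A]$. There are finitely many such arms.

For an arm with effect $\theta$ in the places of arm $j$, let $x_l$ be its mean in segment $l$ minus $\theta$. This has expectation $0$ under the alternative and $\delta\bar t_{j,l}$ under the null hypothesis. Withdraw the arm at the corresponding stopping time from the lemma, independently for different arms.

For each fixed parameter, this defines a rule that uses only past data. The pair is moderate by (10). A successor has fewer reviews and smaller cumulative sample sizes, so the bound also holds for it.

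The data are a function of two objects.

* $W$ records the withdrawals and the observed segment means of the other arms.
* $G$ contains the cell means of arm $i$ and the control. It also contains the deviations of cell means from their segment mean in all planned segments. Deviations in cancelled segments are generated but not observed.

The deviations do not depend on which arm fills a segment, and they are independent of the segment means. Thus $G$ and $W$ are independent under both mixtures.

The vector $G$ is normal with the same covariance under both hypotheses. By (6), the squared Mahalanobis distance between its two means is $\delta^2Q_i(t)=\delta^2I_i$.

To generate $W$, generate an independent record for every possible arm and retain those of the arms that enter. A record is equivalent to

$$(S,\ x_2-x_1,\dots,x_S-x_1,\ \theta+x_1).$$

The effect $\theta$ is independent of $(S,x)$. Given $(S,x)$, the last entry is within total variation distance $|x_1|/A$ of the uniform law on $[0,A]$. By the lemma, the other entries have the same law under both hypotheses. So the total variation distance $\epsilon_A$ between the two laws of $W$ tends to zero as $A\to\infty$.

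Average the given test over the null law of $W$. The result is a test based on $G$ with level at most $\alpha$. By the Neyman–Pearson lemma, its power is at most $\Phi(\delta\sqrt{I_i}-z)$. The average power of the original test exceeds this by at most $\epsilon_A$. The infimum is at most the average, and letting $A\to\infty$ completes the proof. ∎

### C Proof of Proposition 1

We combine truncated normal pivots [16] with maximisation over a confidence set [17]. Take $n=1$, define $X_s$, $h_s$ and $Y$ from the data as in Section A, and let $\Delta_s=\tau_{s+1}-\tau_s$. For $d\in\mathbb R^{T-1}$, put

$$Z(d)=\sqrt{I^\circ}\left\{Y+\frac{d_{T-1}}2-\frac1T\sum_{s=1}^T\left(X_s+d_s+\dots+d_{T-1}\right)\right\}.$$

Then $Z(\Delta)\sim N(\theta_i\sqrt{I^\circ},1)$.

Let $j\ne i$ belong to cohort $s<T$, with potential period means $x$ and $y$. It continues exactly when $y-x<x+y-2h_s$. The difference $y-x\sim N(\Delta_s,2)$ is independent of $(x+y,h_s)$. If the arm continues, define

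$$U_j(d)=\frac{\Phi\{(y-x-d)/\sqrt2\}}{\Phi\{(x+y-2h_s-d)/\sqrt2\}}-\frac12,$$

and otherwise put $U_j=0$.

Given $X_s$, these variables are independent within the cohort and bounded by $1/2$ in absolute value. They have mean zero at $d=\Delta_s$, by the probability integral transform. For a continuing arm, $U_j$ is strictly decreasing in $d$, because $\phi/\Phi$ is strictly decreasing.

Let $A_s=\{d:|\sum_jU_j(d)|\le b^{2/3}\}$. By Chebyshev's inequality, $P(\Delta_s\notin A_s)\le b^{-1/3}$. For $b$ so large that $Tb^{-1/3}<\alpha$, reject if

$$Z(d)>\Phi^{-1}\left(1-\alpha+Tb^{-1/3}\right)\quad\text{for all }d\in A_1\times\dots\times A_{T-1}.$$

A union bound shows that this test has level at most $\alpha$.

For the power, fix $\epsilon>0$. The conditional mean of $U_j(\Delta_s\pm\epsilon)$ given $X_s$ depends on the parameters and on $X_s$ only through $r=h_s-\tau_s-\theta_j$. It is continuous in $r$ and has strict sign $\mp$, including in the limit $r\to-\infty$.

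If $\theta_j\ge0$, then $r\le h_s-\tau_s$, and the law of this upper bound is free of the parameters. Outside an event of arbitrarily small probability, the conditional means are therefore uniformly bounded away from zero. Chebyshev's inequality and monotonicity now give

$$P\left(A_s\subset[\Delta_s-\epsilon,\Delta_s+\epsilon]\right)\to1$$

uniformly. Since $Z(d)$ is affine in $d$ with fixed coefficients, letting $\epsilon\to0$ proves the power bound. ∎
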